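# A short proof of a corrected oracle property for model pursuit in the additive accelerated failure time model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Liu, Wang, Liu and Huang (2021) stated an oracle property for a doubly penalized spline estimator in the additive AFT model with $o(n^{1/4})$ covariates. We show that both parts of their theorem are false as printed, and give a short proof of a corrected version. We assume independent censoring, regularity conditions implied by theirs, and, in addition, that the penalties level off below the size of the signals. The global minimizer then equals the oracle estimator with probability tending to one. Under further approximation, growth and moment conditions, the linear coefficients are asymptotically normal, with a covariance matrix in which the nonlinear components are projected out. The proof rests on one martingale identity and one comparison of objective values.

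**Keywords** Additive AFT model · Model pursuit · Oracle property · Kaplan–Meier weights · Concave penalty

**Mathematics Subject Classification** 62G20 · 62J07 · 62N01

## 1 Introduction

A regression analysis with many covariates has to decide which effects are absent, which are linear and which are nonlinear. Concave penalties such as SCAD (Fan and Li 2001) and MCP (Zhang 2010) address the first question. Zhang et al. (2011) and Huang et al. (2012) used penalization to separate linear from nonlinear effects. For censored responses, Liu et al. (2021) treated both tasks in the additive accelerated failure time (AFT) model, by adding two group penalties to the weighted least squares criterion of Stute (1993). Their main result, Theorem 2, asserts selection consistency and asymptotic normality. Its proof uses bracketing entropy, a preliminary rate theorem, second-order expansions of the penalties, results of Newey (1994) and Kim and Pollard (1990), and the limit theory of Kaplan–Meier integrals. We know of no other proof or correction.

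However, that theorem cannot be proved as printed. Its conditions admit penalties that keep shrinking large effects, and selection can then fail. Its covariance matrix also ignores the estimation of the nonlinear components. We give a counterexample for each defect, and make two corresponding changes: we add a flatness and signal condition, (A4) below, and we correct the covariance matrix. We also define an exponent $q$ that the printed statement leaves undefined. The estimator, the range of dimensions and the range of knot numbers are unchanged. Normality uses a growth and moment condition, (A6). We derive it from the remaining hypotheses in two settings, one of which lets the numbers of linear and nonlinear effects diverge. Outside these settings it is an additional assumption.

The argument is shorter for three reasons. Firstly, an exact martingale identity gives both a mean square bound and a central limit theorem for Kaplan–Meier integrals. Summing the bound over an orthonormal basis replaces all entropy calculations. Secondly, one inequality shows that the oracle fit has a smaller objective value than every other point. This settles variable selection and structure identification together, with no preliminary rate for the penalized estimator and no derivative of a penalty. Thirdly, normality then follows from a single normal equation. Besides textbook facts on splines, martingales and independent sums, we quote only the matrix Chernoff inequality.

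Several ingredients have precedents. Equality of global and oracle solutions in linear models was studied by Kim et al. (2008), Zhang (2010) and Zhang and Zhang (2012), the last of whom also exploit subadditivity of the penalty. Our identity combines the redistribution algorithm of Efron (1967) with the censoring martingales of Robins and Rotnitzky (1992) and Bang and Tsiatis (2000). For a fixed integrand the limit theorem is due to Stute (1996), and Goldberg (2019) gave finite-sample bounds for bounded integrands. The projection argument is classical for partly linear models (Chen 1988; Donald and Newey 1994; Huang 1999), and matrix concentration is a standard tool in series regression (Belloni et al. 2015).

Section 2 describes the estimator. Section 3 states the corrected theorem and the counterexamples, and Sect. 4 gives some remarks. All proofs are in the Appendix.

## 2 Estimation procedures

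Let $T$ and $C$ be the logarithms of the survival and censoring times, and let $X\in[\alpha_1,\alpha_2]^{d_n}$. We observe $n$ independent copies of $(Y,\delta,X)$, where $Y=T\wedge C$ and $\delta=I(T\le C)$. The model is

$$T=g_0(X)+\varepsilon,\qquad g_0(x)=\sum_{j=1}^{d_n}g_{0j}(x_j),\qquad g_{0j}(x)=x\phi_{0j}(x).\tag{1}$$

The function $\phi_{0j}$ is nonconstant for $j\in M_1$, a nonzero constant $\beta_{0j}$ for $j\in M_2$, and zero for $j\in M_3$. Put $s_n=|M_1|$ and $\beta_0=(\beta_{0j})_{j\in M_2}$. The functions $\phi_{0j}$, $j\in M_1$, lie in a fixed Hölder ball of smoothness $p>1/2$. The distribution may depend on $n$, and $\lesssim$ denotes inequality up to a constant that does not.

Let $\psi=(\psi_1,\dots,\psi_{q_n})^T$ be the B-splines of a fixed degree $m\ge\max(1,p-1)$, with simple interior knots and all spacings of order $1/q_n$. Throughout,

$$d_n^4/n\to0,\qquad q_n\asymp n^\nu,\qquad 0.25/p<\nu<0.5.\tag{2}$$

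The derivative of $\phi_j=\theta_j^T\psi$ has coefficient vector $C_\xi\theta_j$ in the B-spline basis of degree $m-1$, for a matrix $C_\xi$ determined by the knots. Thus $\phi_j$ is constant exactly when $C_\xi\theta_j=0$.

Let $\mathcal S$ be the space of functions

$$g(x)=\mu+\sum_jg_j(x_j),\qquad g_j(x)=x\,\theta_j^T\psi(x).$$

The function $g$ determines $(\mu,\theta)$, because $x$ times a nonzero polynomial is never constant. The *oracle space* $\mathcal V\subset\mathcal S$ is defined by $\theta_j=0$ for $j\in M_3$ and $C_\xi\theta_j=0$ for $j\in M_2$. Its dimension is $D_n=1+s_nq_n+|M_2|$.

Order the observations by $Y$, with failures first in ties. The Kaplan–Meier weights and integrals are

$$w_i=\frac{\delta_{(i)}}{n-i+1}\prod_{k<i}\Big(\frac{n-k}{n-k+1}\Big)^{\delta_{(k)}},\qquad \mathbb P_wf=\sum_iw_if(X_{(i)},Y_{(i)}).$$

Write $\mathbb Pf=Ef(X,T)$, $\|f\|^2=\mathbb Pf^2$ and $\|f\|_w^2=\mathbb P_wf^2$. The unweighted sample mean is $\mathbb P_n$ and the Euclidean norm is $|\cdot|$.

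For nonrandom penalties $P_l=P_l(\cdot\,;\lambda_l)$, the estimator $\hat g$, with coefficients $\hat\theta_j$, minimizes over $\mathcal S$

$$Q(g)=\frac12\|T-g\|_w^2+\sum_jP_1(|C_\xi\theta_j|)+\sum_jP_2(|\theta_j|).\tag{3}$$

Minimizing out $\mu$ gives the centred criterion (7) of Liu et al. (2021). The vector $\hat\beta_n$ collects the slopes of the components estimated as linear and nonzero. The *oracle fit* $g^o$ minimizes $\|T-g\|_w$ over $\mathcal V$.

## 3 Asymptotic properties

We begin with some notation. Let $U$ be the uniform distribution on the cube, with $L^2$ norm $\|\cdot\|_U$ and standard deviation $\sigma(\cdot)$. Let $\Pi_n$ be the $L^2(\mathbb P)$ projection on $\mathcal V$, and put

$$g_n=\Pi_ng_0,\qquad e_n=\|g_0-g_n\|,\qquad r_n=(d_nq_n/n)^{1/2}+e_n.$$

Each function in the Hölder ball is uniformly within $O(q_n^{-p})$ of a spline (de Boor 1978, Chap. XII). Hence $e_n\lesssim s_nq_n^{-p}$, and $r_n\to0$ by (2). The size of the weakest signal is

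$$b_n=\min\Big\{\min_{j\in M_1}\inf_{\beta}\sigma(g_{0j}-\beta x),\ \min_{j\in M_2}\sigma(g_{0j})\Big\}.$$

Let $\Pi$ be the $L^2(\mathbb P)$ projection on the closed span of the constants and the square integrable functions of single covariates $X_j$, $j\in M_1$. Define

$$Z=X_{M_2}-\Pi X_{M_2},\qquad\Gamma=E(ZZ^T),\qquad\mathcal Z=\{a^TZ:\|a^TZ\|=1\}.$$

Let $\tau_T$ and $\tau_C$ be the upper end points of $T$ and $C$, and let $G=1-\bar G$ be the distribution function of $C$. For continuous $G$, Stute's influence variable for a function $f(X,T)$ is

$$\eta(f)=\frac{\delta f}{\bar G(Y)}+(1-\delta)\gamma_f(Y)-\int_{-\infty}^Y\frac{\gamma_f}{\bar G}\,dG,\qquad\gamma_f(y)=\frac{E(f\mid T>y)}{\bar G(y)}.\tag{4}$$

Formula (7) below extends this definition to arbitrary $G$. With $\Sigma_l=E(X_{M_l}X_{M_l}^T)$, the printed and the corrected covariance matrices are

$$\Sigma=\Sigma_2^{-1}\operatorname{Var}\{\eta(\varepsilon X_{M_2})\}\Sigma_2^{-1},\qquad\Sigma_*=\Gamma^{-1}\operatorname{Var}\{\eta(\varepsilon Z)\}\Gamma^{-1}.\tag{5}$$

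We use the following conditions, in which $c>0$ is a constant and $l=1,2$.

**(A1)** $E(\varepsilon\mid X)=0$, $E\varepsilon^2=O(1)$, and the law of $X$ is at least $cU$.

**(A2)** $C$ is independent of $(X,T)$, and $P(C\ge\tau_T)\ge c$.

**(A3)** $P_l$ is concave and nondecreasing on $[0,\infty)$, $P_l(0)=0$, and $P_l(r_n)/r_n^2\to\infty$.

**(A4)** $P_l$ is constant on $[t_n,\infty)$, where $t_n=o(q_n^{1/2}b_n)$ and $P_l(t_n)=o(b_n^2)$.

**(A5)** $s_n\sup_{v\in\mathcal Z}\|v-\Pi_nv\|=O(q_n^{-q})$, where $q>0$.

**(A6)** $D_n(n^{-1/2}+e_n^2)\to0$ and $\sup_{v\in\mathcal Z}\|\varepsilon(v-\Pi_nv)\|\to0$. The variables $\varepsilon^2v^2$, over all $n$ and $v\in\mathcal Z$, are uniformly integrable, with means bounded away from zero.

Condition (A4) is the new requirement, a form of the unbiasedness condition of Fan and Li (2001). SCAD and MCP with a fixed shape parameter satisfy (A3) and (A4) whenever $r_n=o(\lambda_l)$ and $\lambda_l=o(b_n)$. Condition (A5) is our definition of $q$. For bounded $s_n$ it is the order of spline approximation of $\Pi X_{M_2}$, which corresponds to the smoothness of the least favourable direction in Huang (1999). The growth requirement in (A6) follows from (2) when $s_n$ is bounded, even if $|M_2|$ diverges.

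**Theorem 1** *Assume (2) and (A1)–(A4).*

*(i) With probability tending to one, $g^o$ is the unique global minimizer of $Q$, and*

$$\{j:\hat\theta_j=0\}=M_3,\qquad\{j:C_\xi\hat\theta_j=0\}=M_2\cup M_3.$$

*Moreover, $\|\hat g-g_0\|=O_p(r_n)$.*

*(ii) If also (A5) and (A6) hold and $\nu(p+q)>0.5$, then for every sequence of nonrandom unit vectors $u\in\mathbb R^{|M_2|}$,*

$$\sqrt n\,u^T\Sigma_*^{-1/2}(\hat\beta_n-\beta_0)\xrightarrow{d}N(0,1).$$

For comparison we recall the *original hypotheses* of Liu et al. (2021). They consist of (2), $\nu(p+q)>0.5$, $\lambda_l=o(d_nn^{-\nu})$, the centring $E\{\delta g_{0j}(X_j)\}=0$, and the following conditions.

- (C1)–(C2): $X$ is bounded, $\beta_0$ is an interior parameter, $E(\varepsilon\mid X)=0$ and $ET^2<\infty$.
- (C3)–(C4): Censoring is non-informative, $P(\delta=1\mid X)$ is bounded away from zero, and $\tau_C>\tau_T$.
- (C5): The density of $(T,X,\delta=1)$ lies between two positive constants on $[0,\tau_T]\times[\alpha_1,\alpha_2]^{d_n}$.
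- (C6): The least eigenvalues of $\Sigma_1$ and $\Sigma_2$ are bounded away from zero and infinity.
- (C7): $P_l$ is concave, $P_l'(0+)=O(\lambda_l)$, and $-P_l''(t)\ge c\lambda_l^at^{-b}$ near zero, for some $a\in\mathbb R$ and $b\in[0,2]$ with $\lambda_l^a/(\rho_n^*\bar r_n^{\,b})\to\infty$. Here $\bar r_n^2=d_n^2(n^{\nu-1}+n^{-2\nu p})$, and $\rho_n^*$ is the largest eigenvalue of $E(XX^T)$.
- (C8): Stute's integrability conditions hold for $\varepsilon X_{M_2}$. Without censoring they reduce to a finite second moment.

We read these with all bounds uniform in $n$, including those on $ET^2$ and $P(C\ge\tau_T)$, with $\tau_T>0$ fixed, and with densities relative to $dt\,U(dx)$. Liu et al. take censoring to be completely non-informative, which we read as independence of $C$ and $(X,T)$. Penalties are nonnegative and vanish at zero, and the neighbourhood in (C7) is fixed.

**Proposition 1** *The original hypotheses imply (A1)–(A3). Together with (A4) and (A5), they imply (A6) in either of the following cases.*

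*(a) $T$ takes values in a fixed bounded interval, on all of which the bounds in (C5) hold. Here $|M_1|$ and $|M_2|$ may diverge.*

*(b) The sets $M_1,M_2$ and the law of $(X_{M_1\cup M_2},T)$ do not depend on $n$, and each entry of $\Pi X_{M_2}$ is a sum of Lipschitz functions of single covariates.*

Condition (A3) also covers SCAD, which is linear near zero and so violates (C7).

The printed theorem asserts, under the original hypotheses alone, that $\hat\theta_j=0$ on $M_3$ and $C_\xi\hat\theta_j=0$ on $M_2$ with probability tending to one. It also asserts the limit in Theorem 1(ii) with $\Sigma$ in place of $\Sigma_*$. The next result shows that neither of our two changes can be omitted.

**Theorem 2** *There is a fixed distribution with $M_1=\{1\}$, $M_2=\{2\}$ and $M_3=\{3\}$, satisfying (A5) for every $q$, with the following properties.*

*(i) For some penalties the original hypotheses hold, but $P(\hat\theta_3=0)\to0$.*

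*(ii) For other penalties the original hypotheses and (A4) hold, but $\sqrt n\,\Sigma^{-1/2}(\hat\beta_n-\beta_0)$ has a normal limit with variance greater than one.*

## 4 Concluding remarks

Under (A1)–(A4), penalization has no effect beyond choosing the model, with probability tending to one. Inference for $\hat\beta_n$ is then inference in a known partly linear additive model. The matrices $\Sigma$ and $\Sigma_*$ agree when $\Pi X_{M_2}=0$, and in that case Theorem 1(ii) gives the printed limit.

Some limitations remain. Firstly, we do not claim that (A4)–(A6) are the weakest possible conditions. Secondly, the results concern the global minimizer with nonrandom tuning parameters, and not the output of a particular algorithm. Finally, our rate is for the regression function. We neither use nor prove the rate for the functions $\phi_{0j}$ in Theorem 1 of Liu et al. (2021).

## Appendix: Proofs

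Theorem 1 depends only on Lemmas 1 and 2. The last two proofs concern its relation to the printed statement.

We first measure time on the scale of the censoring hazard. Under (A2), write $C_i=G^{-1}(1-e^{-C_i^*})$, where the $C_i^*$ are independent standard exponential variables, independent of all $(X_k,T_k)$. Put $T_i^*=-\log\bar G(T_i-)$, so that $0\le T_i^*\le L:=\log(1/c)$. Almost surely, $T_i\le C_k$ if and only if $T_i^*<C_k^*$. On $[0,L]$ define

$$R_i(t)=I(t\le T_i^*\wedge C_i^*),\qquad N_i(t)=I(C_i^*\le t\wedge T_i^*),\qquad\tilde N_i(t)=N_i(t)-\int_0^tR_i(s)\,ds,$$

and $R=\sum_iR_i$. Let $\mathcal F_t$ be generated by all the pairs $(X_i,T_i)$ and by the $N_i$ up to time $t$. The $\tilde N_i$ are martingales, and for predictable $H_i$,

$$E\Big(\sum_i\int H_i\,d\tilde N_i\Big)^2=E\sum_i\int H_i^2R_i\,dt$$

whenever the right side is finite (Fleming and Harrington 1991, Chap. 2).

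Let $A(t)$ be the product of $R(s)/\{R(s)-1\}$ over the observed censoring times $s<t$ with $R(s)\ge2$. Telescoping gives

$$nw_i=\delta_{(i)}\prod_{k<i}\Big(\frac{n-k+1}{n-k}\Big)^{1-\delta_{(k)}}=\delta_{(i)}A(T^*_{(i)}).\tag{6}$$

This is Efron's description of the weights. Every subject starts with mass one, and a censored subject shares its mass equally among the others at risk. If there are none, its mass is lost. Each subject at risk at time $t$ has mass $A(t)$, and the final masses are the $nw_i$. In particular, $nw_i\ge\delta_{(i)}$ and $\sum_iw_i\le1$.

Let $m_f(t)=E(f\mid T^*\ge t)$, taken as zero if the event is null. For a generic subject, define

$$\eta(f)=f+\int_0^Le^t\{m_f(t)-f\}\,d\tilde N(t).\tag{7}$$

Since $1-\int_0^Le^td\tilde N=\delta e^{T^*}$, the substitution $t=-\log\bar G(y)$ turns (7) into (4) when $G$ is continuous. The integral in (7) has mean zero given $\mathcal F_0$. With the isometry above, this gives

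$$E\eta(f)=\mathbb Pf,\qquad\operatorname{Var}f\le\operatorname{Var}\eta(f)\lesssim\|f\|^2,\qquad|\eta(f)|\lesssim\|f\|_\infty.\tag{8}$$

**Lemma 1** *Assume (A2), and let $f$ and $f_n$ be nonrandom square integrable functions of $(X,T)$.*

*(a) $E\{(\mathbb P_w-\mathbb P)f\}^2\lesssim\|f\|^2/n$.*

*(b) If the $f_n^2$ are uniformly integrable and $\operatorname{Var}\eta(f_n)=1$, then $\sqrt n(\mathbb P_w-\mathbb P)f_n\xrightarrow{d}N(0,1)$.*

**Proof** Censorings occur at rate $R$. When $R\ge2$, each multiplies $A^4$ by at most $(1+2/R)^4\le1+30/R$. As $A\le n$, Gronwall's inequality applies and gives $E\{A(L)^4\mid\mathcal F_0\}\le e^{30L}$.

Write $f_i=f(X_i,T_i)$ and $\bar f=\sum_iR_if_i/(R\vee1)$. Put $J=R/(R-1)$ if $R\ge2$, and $J=0$ otherwise. If subject $i$ is censored while $R\ge2$, the mass-weighted sum of the $f_k$ changes by $AJ(\bar f-f_i)$. Since $\sum_iR_i(\bar f-f_i)=0$, the compensators of these changes cancel. Therefore

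$$n\mathbb P_wf=\sum_if_i+\sum_i\int_0^LAJ(\bar f-f_i)\,d\tilde N_i-\zeta,\qquad|\zeta|\le A(L)\max_i|f_i|,\tag{9}$$

where $\zeta$ accounts for the one possible loss of mass. Now $J\le2$, and both $\sum_iR_i(\bar f-f_i)^2$ and $\max_if_i^2$ are at most $\sum_if_i^2$. The isometry and the conditional moment bound give (a).

For (b), we show that $\sqrt n\{\mathbb P_wf_n-\mathbb P_n\eta(f_n)\}\to0$ in $L^2$. By truncation, (a) and (8), it suffices to treat a sequence $f=f_n$ with $|f|\le1$. Then $\zeta/\sqrt n\to0$ in $L^2$. The integrands in (9) and (7) differ by $(AJ-e^t)(\bar f-f_i)+e^t(\bar f-m_f)$. So the remaining second moment is at most a constant times

$$\int_0^LE\Big[\frac Rn(AJ-e^t)^2+\frac Rn(\bar f-m_f)^2\Big]dt.$$

Given the risk set at $t$, its values $f_i$ are independent with mean $m_f(t)$. Hence the second term has expectation at most $1/n$.

For the first term, fix $t$. On $\{R(t)\ge1\}$ no mass has yet been lost, so by (a),

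$$AR/n=1-\mathbb P_wI(T^*<t)=P(T^*\ge t)+o_p(1)=e^tR/n+o_p(1).$$

As $R|J-1|\le2$, it follows that $(R/n)(AJ-e^t)=o_p(1)$. Multiplying by $AJ-e^t=O_p(1)$ shows that the first term is $o_p(1)$. It is also bounded in $L^2$, uniformly in $n$ and $t$. Its expectation therefore tends to zero, and so does the integral.

Finally, truncation and (8) show that the $\eta(f_n)^2$ are uniformly integrable. Lindeberg's theorem gives (b). □

**Lemma 2** *Assume (2), (A1) and (A2).*

*(a) For any additive function $h=\mu+\sum_jh_j(x_j)$,*

$$\Big(\int h\,dU\Big)^2+\sum_j\sigma^2(h_j)\lesssim\|h\|^2.\tag{10}$$

*For $g_j=x\phi_j$ with $\phi_j=\theta_j^T\psi$,*

$$\|g_j\|_\infty+q_n^{1/2}\|g_j\|_U\lesssim|\theta_j|,\qquad q_n^{1/2}\|g_j-\phi_j(\alpha_1)x\|_\infty\lesssim|C_\xi\theta_j|.\tag{11}$$

*(b) Let $\mathcal L$ be $\mathcal S$ or $\mathcal V$, with dimension $D$. Then $\|h\|_\infty\lesssim D^{1/2}\|h\|$ on $\mathcal L$, and for nonrandom $f$,*

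$$\sup_{h\in\mathcal L,\ \|h\|\le1}|(\mathbb P_w-\mathbb P)(fh)|=O_p\big(\|f\|\sqrt{D/n}\big).\tag{12}$$

*(c) With probability tending to one, $\|h\|\lesssim\|h\|_w$ for all $h\in\mathcal S$. If $\tilde g$ minimizes $\|T-g\|_w$ over $\mathcal S$, then*

$$\|\tilde g-g_n\|_w=O_p(r_n),\qquad\|g^o-g_n\|_w=O_p\big(\sqrt{D_n/n}\big).$$

**Proof** (a) The left side of (10) is $\|h\|_U^2$, so (A1) applies. B-splines are nonnegative, sum to one and have integrals $O(1/q_n)$. Thus $\phi_j^2\le\sum_k\theta_{jk}^2\psi_k$, which gives the first bound in (11). The same reasoning gives $\|\phi_j'\|_U\lesssim q_n^{-1/2}|C_\xi\theta_j|$, and integrating $\phi_j'$ gives the second.

(b) A centred component of $h$ is a polynomial of bounded degree on each knot interval. By equivalence of norms on such polynomials, its squared supremum is $\lesssim q_n\sigma^2(h_j)$. The factor $q_n$ is not needed for a linear component. The Cauchy–Schwarz inequality and (10) now give the first claim. Equivalently, an $L^2(\mathbb P)$-orthonormal basis $B=(B_k)$ of $\mathcal L$ satisfies $|B(x)|^2\lesssim D$. The square of the supremum in (12) is $\sum_k\{(\mathbb P_w-\mathbb P)(fB_k)\}^2$. By Lemma 1(a), its mean is $\lesssim\|f\|^2D/n$.

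(c) The matrix Chernoff inequality (Tropp 2012, Theorem 1.1) gives the following. Suppose that independent positive semidefinite $D\times D$ matrices have norms at most $K$, and that their expected sum has least eigenvalue $\omega$. Then their sum has least eigenvalue at least $\omega/2$, except with probability at most $De^{-\omega/(8K)}$.

Apply this to $\delta_iB(X_i)B(X_i)^T$, with $\mathcal L=\mathcal S$. Here $\omega\ge cn$ by (A2), and $K\lesssim D=o(n^{3/4})$ by (2). Since $\|h\|_w^2\ge\mathbb P_n(\delta h^2)$, the first claim follows.

For $h=\tilde g-g_n$ or $h=g^o-g_n$, the normal equations give

$$\|h\|_w^2=\mathbb P_w\{(T-g_n)h\}=(\mathbb P_w-\mathbb P)\{(T-g_n)h\}+\mathbb P\{(g_0-g_n)h\}.$$

The last term is at most $e_n\|h\|$, and it vanishes for $h\in\mathcal V$. Apply (12) with $\|T-g_n\|=O(1)$, and use $\|h\|\lesssim\|h\|_w$. □

**Proof of Theorem 1.** (i) Put $P=\min(P_1,P_2)$ and $z=\|\tilde g-g^o\|_w$. By (A3), $P$ is nondecreasing and $P(t)/t$ is nonincreasing, so $P$ is subadditive. By Lemma 2(c), both $z$ and $\|g^o-g_0\|$ are $O_p(r_n)$. Conditions (A3) and (A4) give $r_n=o(b_n)$. We may therefore work on an event of probability tending to one on which the norm inequality of Lemma 2(c) holds and, by (10),

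$$\max_j\sigma(g_j^o-g_{0j})\le b_n/4.$$

Take any $g\in\mathcal S$. Let $h=g-g^o$, and let $\Delta\le\|h\|_w$ be the $\|\cdot\|_w$-distance from $g$ to $\mathcal V$. Call a penalty term in (3) *null* if it vanishes on all of $\mathcal V$, and *active* otherwise. We compare the three parts of $Q$ at $g$ and at $g^o$.

*The loss.* It changes by $\frac12\|h\|_w^2-\mathbb P_w\{(\tilde g-g^o)h\}$. Since $\tilde g-g^o$ is $\mathbb P_w$-orthogonal to $\mathcal V$, this is at least $\frac12\|h\|_w^2-z\Delta$.

*The null terms.* They vanish at $g^o$. Let $t$ be the sum of their arguments at $g$. Deleting $g_j$ for $j\in M_3$, and replacing it by $\phi_j(\alpha_1)x$ for $j\in M_2$, produces an element of $\mathcal V$. So (11) and $\sum w_i\le1$ give $\Delta\le\kappa t$ for a constant $\kappa\ge1$. The null terms thus sum to at least $P(t)\ge P(\Delta)/\kappa$.

*The active terms.* If $\sigma(h_j)\le b_n/4$, then $\sigma(g_j-g_{0j})\le b_n/2$. By (11) and the definition of $b_n$, the active terms with index $j$ then have arguments $\gtrsim q_n^{1/2}b_n$, at both $g$ and $g^o$. By (A4), these terms do not change when $n$ is large. By (10), the number of other indices is $\lesssim\|h\|_w^2/b_n^2$, and each lowers the penalty by at most $P_1(t_n)+P_2(t_n)=o(b_n^2)$. The total decrease is at most $\frac14\|h\|_w^2$ for large $n$.

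Adding the three bounds gives, simultaneously for all $g\in\mathcal S$,

$$Q(g)-Q(g^o)\ge\tfrac14\|h\|_w^2-z\Delta+P(\Delta)/\kappa.\tag{13}$$

For $h\ne0$, the right side is positive if $\Delta=0$ or $\Delta>4z$. If $0<\Delta\le4z$, then

$$\frac{P(\Delta)}\Delta\ge\frac{P(r_n)}{4z+r_n}>\kappa z.$$

The last inequality does not involve $g$, and holds with probability tending to one by (A3). Hence $g^o$ is the unique minimizer. Its active terms have positive arguments, as shown above, which identifies the two index sets.

(ii) By independence of the coordinates under $U$, we have $\|a^TZ\|\gtrsim\|a^TZ\|_U\gtrsim|a|$. So $\Gamma$ is invertible, and by (8) and (A6) so is $\Sigma_*$. Put

$$v=u^T\Sigma_*^{-1/2}\Gamma^{-1}Z,\qquad v_n=\Pi_nv.$$

Then $1=\operatorname{Var}\eta(\varepsilon v)\ge\|\varepsilon v\|^2\gtrsim\|v\|^2$, so $v$ is a bounded multiple of an element of $\mathcal Z$.

The vector $Z$ is orthogonal to the constants and to all components indexed by $M_1$, and $E(ZX_{M_2}^T)=\Gamma$. On the event in (i), it follows that

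$$u^T\Sigma_*^{-1/2}(\hat\beta_n-\beta_0)=\mathbb P\{v(g^o-g_0)\}.$$

Using $v-v_n\perp\mathcal V$ and the normal equation $\mathbb P_w\{v_n(T-g^o)\}=0$, we can write the right side as

$$\begin{aligned}(\mathbb P_w-\mathbb P)(\varepsilon v)&+\mathbb P\{(v-v_n)(g_n-g_0)\}\\&+(\mathbb P_w-\mathbb P)\{\varepsilon(v_n-v)+v_n(g_0-g_n)\}\\&+(\mathbb P_w-\mathbb P)\{v_n(g_n-g^o)\}.\end{aligned}$$

The second term is $O(q_n^{-p-q})=o(n^{-1/2})$ by (A5). The integrand in the third is nonrandom, and its norm is $\lesssim\|\varepsilon(v_n-v)\|+D_n^{1/2}e_n\to0$. That term is therefore $o_p(n^{-1/2})$ by Lemma 1(a). The fourth is $O_p(D_n/n)=o_p(n^{-1/2})$ by (12) and Lemma 2(c). Lemma 1(b), applied to the first term, completes the proof. □

**Proof of Proposition 1.** Conditions (A1) and (A2) follow from (C2)–(C5), on integrating the density over $[0,\tau_T]$. A nonnegative concave function on $[0,\infty)$ is nondecreasing. So, for small $t$, (C7) gives

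$$P_l(t)\ge\int_0^t\{P_l'(s)-P_l'(t)\}\,ds\ge\tfrac c2\lambda_l^at^{2-b}.$$

As $\rho_n^*\gtrsim1$ and $\bar r_n\to0$, we obtain

$$P_l(\bar r_n)/\bar r_n^2\to\infty.\tag{14}$$

Since $r_n\lesssim\bar r_n$, concavity and monotonicity give (A3).

For both remaining cases, note that (C5) implies

$$\|\varepsilon v\|^2\gtrsim\int\!\!\int_0^{\tau_T}(t-g_0)^2v^2\,dt\,dU\gtrsim\|v\|_U^2.\tag{15}$$

(a) The density of $X$ is now bounded above and below, so $\|\cdot\|\asymp\|\cdot\|_U$. Also $g_0$ and $\varepsilon$ are bounded. The second limit in (A6) thus follows from (A5), and the lower bound on the means follows from (15).

Write $v\in\mathcal Z$ as $\mu+\sum_jh_j(X_j)$, with components centred under $U$. Then $\mu^2+\sum_j\|h_j\|_U^2\lesssim1$. For $j\in M_2$, $h_j$ is affine and hence uniformly bounded. For $j\in M_1$, the identity $E(v\mid X_j)=0$ and the density bounds give

$$|h_j(X_j)|=|E(v-h_j\mid X_j)|\lesssim\|v-h_j\|_U\lesssim1.$$

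The components are independent under $U$, so $Ev^4\lesssim\int v^4dU\lesssim1$. This proves uniform integrability.

It remains to check the growth requirement. From (14) and $P_l(t)\lesssim\lambda_lt$ we get $\bar r_n=o(\lambda_l)=o(d_n/q_n)$. Hence $q_n^3=o(n)$ and $q_n^{1-p}\to0$. The oscillations of the $g_{0j}$ add up to that of $g_0$, so $s_nb_n\lesssim1$. By (14) and (A4), $\bar r_n=o(b_n)$, and therefore $s_n\bar r_n\to0$. This gives $s_n^4q_n=o(n)$ and $s_nd_nq_n^{-p}\to0$.

Consequently $(s_nq_n)^4=o(n^2)$, and $D_n=o(\sqrt n)$. Centred approximation errors of different components are orthogonal under $U$, so $e_n^2\lesssim s_nq_n^{-2p}$. Thus $D_ne_n^2\lesssim(s_nd_nq_n^{-p})q_n^{1-p}\to0$.

(b) Here $D_n\lesssim q_n$ and $e_n\lesssim q_n^{-p}$, so the growth requirement holds. A Lipschitz function $h$ can be written as $\mu+x\phi(x)$ with $\phi$ bounded: take $\mu=h(0)$ if $0\in[\alpha_1,\alpha_2]$, and $\mu=0$ otherwise. Then

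$$x\{\phi(x)-\phi(y)\}=h(x)-h(y)-(x-y)\phi(y)=O(|x-y|).$$

With $y_k$ in the support of $\psi_k$, the function $\mu+x\sum_k\phi(y_k)\psi_k(x)$ is therefore uniformly within $O(1/q_n)$ of $h$. So the elements of $\mathcal Z$ are uniformly bounded and lie uniformly within $O(1/q_n)$ of $\mathcal V$. Lemma 2(b) gives $\|v-\Pi_nv\|_\infty\lesssim q_n^{-1/2}$.

Since $\varepsilon$ has a fixed law with finite variance, the second limit and the uniform integrability in (A6) follow. Finally, $\|a^TZ\|_U\gtrsim|a|\gtrsim\|a^TZ\|$, so (15) bounds the means from below. □

**Proof of Theorem 2.** Let $\chi(x)=x^3-x/3$, so that $|\chi|\le2/3$ on $[-1,1]$. Let $X\in[-1,1]^3$ have density

$$\{1+\chi(x_1)x_2\}\{1+\chi(x_1)x_3\}$$

relative to $U$. Its marginals are uniform, and

$$E(X_2\mid X_1)=E(X_3\mid X_1,X_2)=\chi(X_1)/3.\tag{16}$$

Put $g_0(x)=\{\chi(x_1)+x_2\}/30$, so that $|g_0|\le1/18$. Given $X$, let $T$ have density $\{1+3g_0(X)t\}/2$ on $[-1,1]$. Then

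$$E(T\mid X)=g_0(X),\qquad E(\varepsilon^2\mid X)=1/3-g_0(X)^2.$$

Let $C$ be independent of $(X,T)$ and uniform on $[2,3]$. Nothing is censored, so $\mathbb P_w=\mathbb P_n$ and $\eta(f)=f$. The centring condition, (C1)–(C6) and (C8) all hold, and (C5) holds on the whole range of $T$.

Use cubic splines with equally spaced knots, and take

$$p=q=4,\qquad\nu=1/9,\qquad\lambda_1=n^{-1/6},\qquad\lambda_2=n^{-1/5},\qquad\pi(t)=\int_0^t(1-\sqrt s)_+\,ds.$$

Then (2) holds, $\nu(p+q)>0.5$, $\lambda_l=o(n^{-\nu})$ and $\bar r_n\asymp n^{-4/9}$. Since $-\pi''(t)=t^{-1/2}/2$ on $(0,1)$, both $\lambda_l\pi(t)$ and $\lambda_l\{\pi(t)+t\}$ satisfy (C7) with $a=1$ and $b=1/2$. By (16), $Z=X_2-\chi(X_1)/3$. This lies in $\mathcal V$, so (A5) holds for every $q$.

(i) Take $P_1(t)=\lambda_1\{\pi(t)+t\}$ and $P_2=\lambda_2\pi$. The mechanism is familiar from the Lasso (Zou 2006): shrinking a true effect draws in a correlated null covariate.

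By Lemma 2(c), a minimizer exists with probability tending to one. Compare $\hat g$ with $(1-t)\hat g$ and with $\hat g\pm tx_j$, and let $t\downarrow0$. The latter move leaves $C_\xi\hat\theta_j$ unchanged and shifts $\hat\theta_j$ by a vector of length $tq_n^{1/2}$. We obtain

$$\mathbb P_n\{(T-\hat g)\hat g\}\ge\lambda_1|C_\xi\hat\theta_1|,\qquad|\mathbb P_n\{(T-\hat g)X_j\}|\le\lambda_2q_n^{1/2}.\tag{17}$$

The first inequality gives $\|\hat g\|_w\le\|T\|_w\le1$, so $\|\hat g\|=O_p(1)$. For an orthonormal basis of $\mathcal S$,

$$E\sum_{k,k'}\{(\mathbb P_n-\mathbb P)(B_kB_{k'})\}^2\lesssim q_n^2/n.$$

Together with (12) for $f=T$, this lets us replace $\mathbb P_n$ by $\mathbb P$ in (17), with error $O_p(q_n/\sqrt n)=o_p(\lambda_2q_n^{1/2})$.

On the event $\{\hat\theta_3=0\}$, the function $h=g_0-\hat g$ depends only on $(x_1,x_2)$. By (16),

$$\|h\|^2+\mathbb P(h\hat g)=\mathbb P(hg_0)=\mathbb P\{h(3X_3+X_2)\}/30.$$

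On that event, (17) therefore gives

$$\|h\|^2+\lambda_1|C_\xi\hat\theta_1|=O_p(\lambda_2q_n^{1/2}).$$

Since $\lambda_2q_n^{1/2}\to0$ and $\lambda_2/\lambda_1\to0$, (10) and (11) yield, on the same event,

$$\inf_\beta\sigma(g_{01}-\beta x)\lesssim\|h\|+q_n^{-1/2}|C_\xi\hat\theta_1|=o_p(1).$$

The left side is a positive constant. Hence $P(\hat\theta_3=0)\to0$.

(ii) Take $P_l=\lambda_l\pi$. Then (A4) holds with $t_n=1$. By Proposition 1(a) and Theorem 1, $\sqrt n(\hat\beta_n-\beta_0)\xrightarrow{d}N(0,\Sigma_*)$. Since $E\chi(X_1)^2=44/945$, we have $EZ^2=1/3-44/8505$. Therefore

$$\Sigma=9E(\varepsilon^2X_2^2)\le1,\qquad\Sigma_*=\frac{E(\varepsilon^2Z^2)}{(EZ^2)^2}\ge\frac{1/3-1/324}{1/3-44/8505}>1.$$

The limiting variance $\Sigma_*/\Sigma$ thus exceeds one. □

## References

Bang H, Tsiatis AA (2000) Estimating medical costs with censored data. Biometrika 87:329–343

Belloni A, Chernozhukov V, Chetverikov D, Kato K (2015) Some new asymptotic theory for least squares series: pointwise and uniform results. J Econom 186:345–366

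Chen H (1988) Convergence rates for parametric components in a partly linear model. Ann Stat 16:136–146

de Boor C (1978) A practical guide to splines. Springer, New York

Donald SG, Newey WK (1994) Series estimation of semilinear models. J Multivar Anal 50:30–40

Efron B (1967) The two sample problem with censored data. In: Proceedings of the fifth Berkeley symposium on mathematical statistics and probability, vol 4, pp 831–853

Fan J, Li R (2001) Variable selection via nonconcave penalized likelihood and its oracle properties. J Am Stat Assoc 96:1348–1360

Fleming TR, Harrington DP (1991) Counting processes and survival analysis. Wiley, New York

Goldberg Y (2019) Hoeffding-type and Bernstein-type inequalities for right censored data. arXiv:1903.01991

Huang J (1999) Efficient estimation of the partly linear additive Cox model. Ann Stat 27:1536–1563

Huang J, Wei F, Ma S (2012) Semiparametric regression pursuit. Stat Sin 22:1403–1426

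Kim J, Pollard D (1990) Cube root asymptotics. Ann Stat 18:191–219

Kim Y, Choi H, Oh HS (2008) Smoothly clipped absolute deviation on high dimensions. J Am Stat Assoc 103:1665–1673

Liu L, Wang H, Liu Y, Huang J (2021) Model pursuit and variable selection in the additive accelerated failure time model. Stat Pap 62:2627–2659

Newey WK (1994) The asymptotic variance of semiparametric estimators. Econometrica 62:1349–1382

Robins JM, Rotnitzky A (1992) Recovery of information and adjustment for dependent censoring using surrogate markers. In: AIDS epidemiology: methodological issues. Birkhäuser, Boston, pp 297–331

Stute W (1993) Consistent estimation under random censorship when covariables are present. J Multivar Anal 45:89–103

Stute W (1996) Distributional convergence under random censorship when covariables are present. Scand J Stat 23:461–471

Tropp JA (2012) User-friendly tail bounds for sums of random matrices. Found Comput Math 12:389–434

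Zhang CH (2010) Nearly unbiased variable selection under minimax concave penalty. Ann Stat 38:894–942

Zhang CH, Zhang T (2012) A general theory of concave regularization for high-dimensional sparse estimation problems. Stat Sci 27:576–593

Zhang HH, Cheng G, Liu Y (2011) Linear or nonlinear? Automatic structure discovery for partially linear models. J Am Stat Assoc 106:1099–1112

Zou H (2006) The adaptive Lasso and its oracle properties. J Am Stat Assoc 101:1418–1429
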